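# Learning to conform in games with many players: effective resistance, not clustering

Claude

*Autonomous unpublished manuscript*

**Keywords:** imitation, innovation, conformity, Nash equilibrium, effective resistance

## Abstract

We determine the reference networks on which imitation and innovation lead a large population to an approximate Nash equilibrium in which almost everyone behaves like those she refers to. Players revise one at a time, refer to similar players through a symmetric network, and ignore payoff differences below a threshold. The games are acyclic large games, which include congestion and Cournot games, and convergence is in time average. When linked players have the same attributes, such a conforming equilibrium emerges in the long run in all these games if and only if the effective resistance between two randomly chosen players tends to infinity. We give a necessary and sufficient condition for every other time horizon as well. For this dynamic, conformity emerges on all planar networks of bounded degree, but can fail on networks with clustering coefficient arbitrarily close to one.

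## 1 Introduction

Can conformity be consistent with self-interest? Wooders, Cartwright and Selten (2006) identify large games with approximate Nash equilibria in which the population splits into a few societies of similar players who behave alike. Cartwright (2003) asks whether boundedly rational players can learn such an equilibrium. His players imitate successful members of a reference group, and they innovate when a change of strategy would gain more than $\varepsilon$. He proves convergence in large coordination games when the reference network is a disjoint union of cliques of similar players.

On such a network the societies are built in from the start. Cartwright leaves open how convergence depends on the network, and suggests that a clustering coefficient near one may be enough for imitation to converge. The difficulty is that in a connected network the two heuristics pull against each other. Imitation pushes towards a single strategy, while equilibrium may require several, so innovation keeps reintroducing disagreement.

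We answer the question exactly for a version of his dynamic. Think of the reference network as an electrical circuit in which the conductance of a link is the frequency with which it is consulted. Our main result, Theorem 2, gives for each time horizon an electrical condition that is necessary and sufficient for equilibrium and conformity to emerge together in all acyclic large games. With $n$ players and horizon $T$, it assumes that the attributes of linked players differ by $O(1/n+1/T)$. Two cases stand out.

* Conformity emerges *in the long run* if and only if the effective resistance between two random players diverges.
* It emerges *in a time independent of population size* if and only if the networks are recurrent, in the sense of random walks. In this case the attribute differences may vanish arbitrarily slowly.

We obtain two further results for these games. On a ring with slowly varying attributes, the population divides itself into intervals whose expected number stays bounded (Theorem 3). On connected transitive networks that mix fast enough, with identical players, long run disagreement between neighbours is asymptotically twice the diversity of play divided by the mean resistance (Theorem 4). Thus disagreement vanishes on a square lattice, which has no triangles. Yet there are networks with clustering coefficient arbitrarily near one on which neighbours disagree at least three quarters as often as strangers, even though conforming equilibria exist.

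Our setting differs from Cartwright's in ways that matter. Revision is asynchronous. The threshold $\varepsilon$ applies to imitation as well as to innovation. Acyclicity is required of a family of games with continuous payoffs, rather than of one game. Since exact conformity on a connected network would force everyone to play the same strategy, we ask that disagreement vanish on average. We make no claim about his simultaneous rule with exact payoff comparisons.

There are two closely related literatures. The first concerns imitation in potential games (Sandholm 2001). Como, Fagnani and Zino (2021) obtain convergence results for a continuum of players in finitely many linked communities. With positive imitation rates and a connected network, all their communities use the same mix of strategies at a rest point. Conformity of the kind studied here comes from fluctuations that disappear in the continuum limit.

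The second concerns the voter model, which is imitation without payoffs. That it clusters on recurrent lattices and not on transient ones is due to Clifford and Sudbury (1973) and Holley and Liggett (1975). Hutchcroft and Peres (2015) treat recurrent unimodular networks, and Cox, Durrett and Perkins (2013) treat small local perturbations on lattices. Cox (1989) and Chen, Choi and Cox (2016) study finite networks, where local disagreement is proportional to diversity on the way to consensus. Resistance is also used to describe gene flow (McRae 2006). We borrow ideas from this work, as indicated below. But the voter model reaches consensus on every finite connected network. Here disagreement is sustained by incentives, at a rate that depends on the whole state. The key step is to show that, in any acyclic large game, the rate of payoff-driven revision is bounded by a small multiple of disagreement itself (Theorem 1).

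Section 2 sets out the model. Section 3 relates imitation to conductance in an arbitrary game, and Section 4 introduces acyclic games. Section 5 contains the main results and Section 6 concludes. Appendix 1 constructs a potential. Appendix 2 extends the recurrence criterion to smooth imitation rules, for identical players in potential games.

## 2 The model

A *pregame* $(\Omega,S,h)$ consists of a compact metric space $\Omega$ of attributes, a set $S$ of $K\ge2$ strategies, and a continuous function $h:\Omega\times S\times\mathcal M\to\mathbb R$. Here $\mathcal M$ is the compact space of probability measures on $\Omega\times S$, with the Prohorov metric.

A *population* is a set $N=\{1,\dots,n\}$ with attributes $\alpha_i\in\Omega$. For a strategy vector $\sigma\in S^N$, let $\mu_\sigma$ be the empirical distribution of the pairs $(\alpha_i,\sigma_i)$. The *induced game* has payoffs
$$u_i(\sigma)=h(\alpha_i,\sigma_i,\mu_\sigma).$$
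We write $x_a$ for the fraction of players using strategy $a$.

### 2.1 Reference network

A *reference network* is a symmetric stochastic matrix $W=[w_{ij}]$. The *reference group* of $i$ is $R_i=\{i\}\cup\{j:w_{ij}>0\}$. A graph of maximum degree $D$ becomes a reference network by putting weight $1/D$ on each edge and any remaining weight on the diagonal. The *dissimilarity* of a population on $W$ is
$$\delta=\max\{dist(\alpha_i,\alpha_j):w_{ij}>0\}.$$
A network is *transitive* if any player can be mapped to any other by a permutation preserving $W$.

### 2.2 Imitation heuristic

Fix $\varepsilon>0$. A player $i$ who imitates goes through two stages.

1. *Draw an example:* she draws player $j$ with probability $w_{ij}$.
2. *Choose a strategy:* she either adopts $\sigma_j$, or *overrides* the draw by adopting $\sigma_k$ for some $k\in R_i$ with $u_k(\sigma)>u_j(\sigma)+\varepsilon$.

The probabilities used in the second stage may depend in any way on $i$, $j$ and $\sigma$. For instance, she may keep her own strategy whenever $j$ earns more than $\varepsilon$ less than she does. Or she may copy $j$ if $j$ is within $\varepsilon$ of the highest payoff in $R_i$, and copy the highest earner otherwise. The latter is Cartwright's imitation of a success example, with success judged up to $\varepsilon$.

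### 2.3 Innovation heuristic

Strategy $b$ is an *innovation opportunity* for $i$ if $u_i(b,\sigma_{-i})>u_i(\sigma)+\varepsilon$. A player who innovates adopts one of her opportunities, with probabilities that may depend on $i$ and $\sigma$. If she has none, she keeps her strategy.

### 2.4 The imitation with innovation dynamic

Time is continuous. Each player imitates at Poisson rate $1$ and innovates at a fixed rate $\lambda>0$. This defines a finite Markov chain $\sigma(t)$ with generator $\mathcal L$.

Let $\nu(\sigma)$ be the fraction of players with an innovation opportunity. Define *disagreement* by
$$d(\sigma)=\frac1n\sum_i d_i(\sigma),\qquad d_i(\sigma)=\sum_jw_{ij}\mathbf 1[\sigma_i\ne\sigma_j].$$
A state with $\nu=0$ is a *Nash $\varepsilon$-equilibrium*. A state with $\nu=d=0$ is absorbing, and is a *Nash, imitation $\varepsilon$-equilibrium* in Cartwright's sense.

Call a revision *deliberate* if it is an override or the adoption of an innovation opportunity. It *replaces $a$ by $b$* if $b$ is the strategy adopted and $a$ is, respectively, the strategy drawn or the player's current strategy. Let $np(\sigma)$ be the total rate of deliberate revisions, so that $p\ge\lambda\nu$. The rate of strategy changes per player differs from $d$ by at most $p$.

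Pure copying has generator
$$\mathcal L_0f(\sigma)=\sum_{i,j}w_{ij}\,[f(\sigma_j,\sigma_{-i})-f(\sigma)].$$
The difference $(\mathcal L-\mathcal L_0)f(\sigma)$ is a sum, with total weight $np(\sigma)$, of terms $f(b,\sigma_{-i})-f(a,\sigma_{-i})$ in which $i$ deliberately replaces $a$ by $b$.

Given an initial distribution and a horizon $T$, write
$$\bar f=\frac1T\int_0^TEf(\sigma(t))\,dt .$$
For $T=\infty$ we take the limit and put $1/T=0$. By Dynkin's formula,
$$|\overline{\mathcal Lf}|\le(\max f-\min f)/T.\tag{1}$$

## 3 The dynamics of imitation

Nothing in this section depends on the game. Put $\Lambda=I-W$ and $\mathcal E(f)=f^\top\Lambda f=\frac12\sum_{i,j}w_{ij}(f_i-f_j)^2$. For the standard facts on electrical networks used below, see Lyons and Peres (2016, Chapter 2).

**Conductance:** The *effective conductance* between $i\neq j$, and its mean, are
$$c_{ij}=\min\{\mathcal E(f):f_i=1,\ f_j=0\},\qquad c(W)=\frac1{n^2}\sum_{i\ne j}c_{ij}.$$
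The *effective resistance* is $1/c_{ij}$. For $s>0$, the *grounded conductance* of $i$, and its mean, are
$$\gamma_i(s)=\min\Big\{\mathcal E(f)+s\sum_kf_k^2:f_i=1\Big\},\qquad\gamma(s)=\frac1n\sum_i\gamma_i(s).$$

Since $c_{ij}\le1$, we have $c(W)\to0$ exactly when the resistance between two random players diverges in probability. From the definition,
$$s\le\gamma_i(s)\le1+s,\qquad\gamma(s)\le\gamma(ms)\le m\gamma(s)\quad(m\ge1).\tag{2}$$
Also $\gamma_i(s)=1/G_{ii}$, where $G=(sI+\Lambda)^{-1}$. The entry $G_{ij}$ is the expected time spent at $j$ by a random walk that starts at $i$, jumps at rate one according to $W$, and is killed at rate $s$.

**Lemma 1:** $\ c(W)/4\le\gamma(1/n)\le\sqrt{c(W)}+1/n$.

**Proof:** Take $s=1/n$ and let $f$ attain $\gamma_i$. If $f_j\le1/2$ then $c_{ij}\le4\mathcal E(f)$. There are at most $4\sum_kf_k^2$ other players $j$. Hence $\frac1n\sum_{j\ne i}c_{ij}\le4\gamma_i$, which gives the first inequality.

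Next, $c_{ij}$ is the probability that the chain with transition matrix $W$, started at $i$, reaches $j$ before returning to $i$. So the killed walk from $i$ makes, in expectation, at most $G_{ii}c_{ij}$ excursions that reach $j$. It reaches $j$ with probability $G_{ij}/G_{jj}$. Thus $c_{ij}\ge G_{ij}\gamma_i\gamma_j$.

The matrix $G$ is positive definite and has eigenvalue $n$ on constant vectors, so $G-\mathbf 1\mathbf 1^\top$ is positive semidefinite. Therefore
$$n^2c(W)\ge\Big(\sum_i\gamma_i\Big)^2-\sum_i\gamma_i .$$
That is, $\gamma(\gamma-1/n)\le c(W)$, which gives the second inequality. ■

For a symmetric matrix $M$, let $\|M\|=\max_i\sum_j|M_{ij}|$ and
$$q_M(\sigma)=\frac1{2n}\sum_{i,j}M_{ij}\mathbf 1[\sigma_i=\sigma_j].$$

**Lemma 2:** For every symmetric $M$,
$$\Big|\mathcal Lq_M-\frac1n\sum_iM_{ii}d_i+q_{\Lambda M+M\Lambda}\Big|\le\|M\|\,p .$$

**Proof:** Let $\chi_{ij}=\mathbf 1[\sigma_i=\sigma_j]$. For $i\ne j$ we have $\mathcal L_0\chi_{ij}=-(\Lambda\chi+\chi\Lambda)_{ij}$. On the diagonal, $\mathcal L_0\chi_{ii}=0$ and $(\Lambda\chi+\chi\Lambda)_{ii}=2d_i$. So
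$$\mathcal L_0\chi=2\,\mathrm{diag}(d_i)-\Lambda\chi-\chi\Lambda .$$
Multiplying by $M/2n$ and taking the trace gives $\mathcal L_0q_M=\frac1n\sum_iM_{ii}d_i-q_{\Lambda M+M\Lambda}$. Changing one player's strategy changes $q_M$ by at most $\|M\|/n$. Hence $|(\mathcal L-\mathcal L_0)q_M|\le\|M\|p$. ■

We choose $M$ using the meeting times of random walks, as is usual for the voter model. The upper bound on $\kappa$ below is a finite, quantitative form of the last collision argument of Hutchcroft and Peres (2015). The lower bound is related to the meeting time bounds of Aldous (1991).

**Lemma 3:** Let $0<s\le1$. There is a symmetric matrix $M$ with entries in $[0,1]$, vanishing between different components of $W$, with the following properties. Writing $q=q_M$ and $\kappa=\frac sn\sum_{i,j}M_{ij}$, we have
$$\|M\|\le2/s,\qquad\gamma(s)\le\kappa\le\sqrt{2\gamma(s)},$$
$$|\mathcal Lq-(d-\kappa+2sq)|\le\|M\|\,p.\tag{3}$$
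If $W$ is transitive then $\kappa=\gamma(s)$ and $\|M\|=\gamma(s)/s$.

**Proof:** Let $\tau_{ij}$ be the first meeting time of two independent unkilled walks from $i$ and $j$. Put $M_{ij}=Ee^{-2s\tau_{ij}}$, so that $M_{ii}=1$, and put $A=sI+\Lambda$. Conditioning on the first jump shows that $AM+MA$ vanishes off the diagonal. Thus
$$AM+MA=2\,\mathrm{diag}(y),\qquad y_i=1+s-\sum_kw_{ik}M_{ki}\in[0,2].$$
As $A$ is positive definite, it follows that
$$M=2\int_0^\infty e^{-tA}\,\mathrm{diag}(y)\,e^{-tA}\,dt .$$
The matrix $e^{-tA}$ is symmetric and nonnegative, with row sums $e^{-st}$. Hence $\|M\|\le2/s$ and $\kappa=\frac1n\sum_iy_i$. Since $\Lambda M+M\Lambda=2\,\mathrm{diag}(y)-2sM$, Lemma 2 gives (3).

Let $B_{ik}=2\int_0^\infty[(e^{-tA})_{ik}]^2dt$. The equations $M_{ii}=1$ say that $By=\mathbf 1$. The matrix $B$ is symmetric and nonnegative, and it is positive semidefinite by the Schur product theorem. Its $i$th row sum is $2\int_0^\infty(e^{-2tA})_{ii}\,dt=G_{ii}$. Summing the equations $By=\mathbf 1$ gives $\sum_iG_{ii}y_i=n$. By Cauchy–Schwarz,
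$$\Big(\sum_iy_i\Big)^2\le\Big(\sum_iG_{ii}y_i\Big)\Big(\sum_i\gamma_iy_i\Big)\le2n\sum_i\gamma_i ,$$
which is the upper bound on $\kappa$.

For the lower bound let $g=(\gamma_i)_i$. Using $g_ig_k\le(g_i^2+g_k^2)/2$, we have $g^\top Bg\le\sum_iG_{ii}\gamma_i^2=\sum_i\gamma_i$. So
$$0\le(y-g)^\top B(y-g)\le\sum_iy_i-\sum_i\gamma_i .$$

If $W$ is transitive, then $y_i$, $G_{ii}$ and the row sums of $M$ do not depend on $i$. The last claim then follows from $\sum_iG_{ii}y_i=n$. ■

We use (3) in two ways. First, since $0\le q\le\|M\|$, (1) gives
$$|\bar d-\kappa+2s\bar q|\le\|M\|(\bar p+1/T).\tag{4}$$
Second, write $\langle f\rangle=2s\int_0^\infty e^{-2st}Ef(\sigma(t))\,dt$. Integration by parts gives $\langle\mathcal Lf\rangle=2s[\langle f\rangle-Ef(\sigma(0))]$. If the initial strategies are independent and uniform on $S$, then $2sEq(\sigma(0))\le s+\kappa/2$. In that case (3) gives
$$\langle d\rangle\ge\kappa/2-s-\|M\|\langle p\rangle.\tag{5}$$
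For finite $T$ the two averages are related by
$$\langle d\rangle\le2sT\,\bar d+e^{-2sT}.\tag{6}$$

## 4 Acyclic games

To apply these estimates we must bound the rate of deliberate revision.

**Acyclic pregame:** A pregame is *acyclic* if, for every $\beta>0$, no sufficiently large induced game has a cycle of unilateral deviations each of which raises the deviator's payoff by more than $\beta$.

**Example 1:** The following pregames are acyclic.

(a) Congestion games with continuous costs and additive, attribute-dependent tastes for strategies. Every induced game has an exact potential (Rosenthal 1973).

(b) Cournot games. Here $S\subset\mathbb R_+$ and $h(\omega,a,\mu)=aP(Q)-cost(\omega,a)$, where $Q$ is mean output and $P$ and $cost$ are continuous. A deviation changes $n\int_0^QP-\sum_icost(\alpha_i,\sigma_i)$ by the deviator's gain plus a term that tends to zero uniformly as $n\to\infty$.

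(c) Pregames whose large induced games are all coordination games with a common bound $L$, in Cartwright's sense. This means that total payoff rises whenever at least $L$ players change strategy and all of them gain. Given an improvement cycle, replace each player by $L$ copies who move together. Individual payoffs are unchanged, so total payoff would rise at every step of a cycle, which is impossible. ♦

A finite game without improvement cycles has a generalized ordinal potential (Monderer and Shapley 1996). We need one that is also almost unaffected by pure copying. The following lemma is proved in Appendix 1.

**Lemma 4:** For any acyclic pregame and $\beta>0$ there are constants $C_0$ and $n_0$ such that every population with $n\ge n_0$ has a function $\Phi:S^N\to\mathbb R$ satisfying:

1. $|\Phi|\le C_0n$.
2. If $h(\alpha_i,b,\mu_\sigma)-h(\alpha_i,a,\mu_\sigma)\ge\beta$, then $\Phi(b,\sigma_{-i})-\Phi(a,\sigma_{-i})\ge1$.
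3. $|\Phi(\sigma_j,\sigma_{-i})+\Phi(\sigma_i,\sigma_{-j})-2\Phi(\sigma)|\le C_0[dist(\alpha_i,\alpha_j)+1/n]$ for all $i$, $j$ and $\sigma$.

**Theorem 1:** For any acyclic pregame and $\varepsilon>0$ there are constants $C\ge1$, $\delta_0>0$ and $n_1$ with the following property. For any population and network with $n\ge n_1$ and $\delta\le\delta_0$, any heuristics as in Section 2, any initial state and any horizon,
$$\lambda\bar\nu\le\bar p\le C\Big[\Big(\delta+\frac1n\Big)\bar d+\frac1T\Big].\tag{7}$$

**Proof:** Suppose $i$ deliberately replaces $a$ by $b$. An override compares the payoffs of two players whose attributes are within $\delta$ of $\alpha_i$. An innovation moves $\mu_\sigma$ by at most $1/n$. By uniform continuity of $h$, for suitable $\delta_0$ and $n_1$ we have in both cases
$$h(\alpha_i,b,\mu_\sigma)-h(\alpha_i,a,\mu_\sigma)\ge\varepsilon/2 .$$
Take $\Phi$ from Lemma 4 with $\beta=\varepsilon/2$. By property 2, $(\mathcal L-\mathcal L_0)\Phi\ge np$. By symmetry of $W$,
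$$\mathcal L_0\Phi=\frac12\sum_{i,j}w_{ij}[\Phi(\sigma_j,\sigma_{-i})+\Phi(\sigma_i,\sigma_{-j})-2\Phi(\sigma)].$$
Terms with $\sigma_i=\sigma_j$ vanish, so property 3 gives $\mathcal L_0\Phi\ge-C_0(\delta+1/n)\,nd$. Hence
$$p\le\mathcal L\Phi/n+C_0(\delta+1/n)\,d .$$
Now average, using (1) and property 1. ■

In particular, let $\delta=0$ and $T=\infty$. Then on every network the expected *number* of players with an innovation opportunity is at most $C\bar d/\lambda$. What depends on the network is whether the players also conform.

## 5 Large games and conformity

### 5.1 Main result

Fix $\varepsilon$ and $\lambda$. Let $(W_n)$ be a sequence of networks indexed by their sizes $n\to\infty$, with mean grounded conductances $\gamma_n$. Let $T_n\in(0,\infty]$ tend to infinity, and put $s_n=1/n+1/T_n$.

**Learning to conform:** Players *learn to conform on $(W_n)$ by time $(T_n)$* if $\bar\nu+\bar d\to0$ for every acyclic pregame, all populations with dissimilarity $\delta_n=O(s_n)$, all heuristics as in Section 2, and all initial states.

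The *crowding pregame* with $K$ strategies has a single attribute, and strategy $a$ pays $-\varepsilon Kx_a$. It is acyclic by Example 1(a).

**Theorem 2:** Players learn to conform on $(W_n)$ by time $(T_n)$ if and only if $\gamma_n(s_n)\to0$. More precisely:

(a) Under the hypotheses of Theorem 1,
$$\bar d\le(2C+4)\,\gamma\Big(\delta+\frac1n+\frac1T\Big)^{1/3}.$$

(b) If $\gamma_n(s_n)\not\to0$, there is a crowding pregame in which, whatever the heuristics, $\limsup\bar d>0$ for some initial states. If also $T_n/n\to\infty$, this holds for all initial states.

**Proof:** The equivalence follows from (a), (b), (2) and (7).

(a) Let $s_0=\delta+1/n+1/T$ and $\gamma_0=\gamma(s_0)$. We may assume $\gamma_0<1$. Put $s=s_0\gamma_0^{-1/3}$. By (2), $s\le\gamma(s)\le\gamma_0^{2/3}<1$. By (7), $\bar p\le Cs_0$. As $q\ge0$, (4) gives
$$\bar d\le\sqrt{2\gamma(s)}+\frac2s(C+1)s_0\le(2C+4)\gamma_0^{1/3}.$$

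(b) Pass to a subsequence on which $\gamma_n(s_n)\ge\eta>0$, and on which $T_n/n$ either tends to infinity or is bounded. Take the crowding pregame with $K\ge\max\{2,12/\eta\}$, and let $n\ge2K$. Put
$$V=\sum_a(x_a-1/K)^2\in[0,1].$$

A switch from $a$ to $b\ne a$ changes $V$ by $2(x_b-x_a)/n+2/n^2$. Under pure copying the first terms cancel by symmetry of $W$, so $\mathcal L_0V=2d/n$. A deliberate replacement of $a$ by $b$ requires $x_b<x_a-1/K$, and then
$$V(b,\sigma_{-i})-V(a,\sigma_{-i})\le\frac2n\Big(x_b-x_a+\frac1n\Big)\le-\frac1{Kn}.$$
Therefore
$$p\le K(2d/n-\mathcal LV).\tag{8}$$

*Case 1: $T_n/n\to\infty$.* Start from any state, and apply Lemma 3 with $s=1/n$. For large $n$ we have $s_n\le2/n$, so $\kappa\ge\eta/2$. By (8) and (1), $\bar p\le K(2\bar d/n+1/T_n)$. In particular $\bar\nu\to0$.

If $x_a>3/K$, the least used strategy is an innovation opportunity for every user of $a$. Since $M_{ij}\le1$,
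$$2sq\le\sum_ax_a^2\le3/K+\nu .$$
Substituting in (4), with $\|M\|\le2n$, gives
$$(1+4K)\,\bar d\ge\eta/2-3/K-o(1)\ge\eta/4-o(1).$$

*Case 2: $T_n\le\ell n$ for a constant $\ell$.* Put $\eta'=\eta/(2+8K)$, and fix $m\ge1+\ell$ with $e^{-2m}\le\eta'/2$. Apply Lemma 3 with $s=m/T_n$. Then $s\to0$ and $s\ge s_n\ge1/n$, so $\kappa\ge\eta$ and $\|M\|\le2n$.

Let the initial strategies be independent and uniform, so that $EV(\sigma(0))\le1/n$. By (8),
$$\langle p\rangle\le\frac{2K}n\big(\langle d\rangle+s\big).$$
Then (5) gives $\langle d\rangle\ge\eta'-s$, and (6) gives $2m\bar d\ge\eta'/2-s$. This bound holds on average over initial states, so it holds for at least one of them. ■

Combining Theorem 2 with Lemma 1 and (2) gives the long run criterion.

**Corollary 1:** Let $n\le T_n\le\infty$. Players learn to conform on $(W_n)$ by time $(T_n)$ if and only if $c(W_n)\to0$.

**Recurrent networks:** The sequence $(W_n)$ is *recurrent* if $\gamma_n(r_n)\to0$ for every positive sequence $r_n\to0$.

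Thus a walk from a typical player spends an unbounded expected time at its starting point, however slowly its lifetime grows.

**Corollary 2:** Players learn to conform on $(W_n)$ by time $(T_n)$ for every $T_n\to\infty$ if and only if $(W_n)$ is recurrent. In that case the requirement $\delta_n=O(s_n)$ can be weakened to $\delta_n\to0$.

**Proof:** Sufficiency and the last claim follow from Theorem 2(a) and (7). If $\gamma_n(r_n)\not\to0$, apply Theorem 2(b) with $T_n=1/r_n$. ■

### 5.2 Bounding the number of societies

For some networks more can be said. Part (a) below is the analogue of Cartwright's convergence theorem, with no assumption on clustering. In part (b) the network is connected, so the players must draw the boundaries between societies themselves.

**Theorem 3:** Assume the hypotheses of Theorem 1.

(a) Suppose every component of $W$ has at most $U$ players, where $CU(\delta+1/n)<1$. Then play is almost surely absorbed in a Nash, imitation $\varepsilon$-equilibrium.

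(b) Suppose $W$ is a ring, $\delta\le\ell/n$ and $n\ge6C(\ell+1)$. Then the long run expected number of adjacent pairs using different strategies is at most $72C(\ell+1)$.

**Proof:** With $T=\infty$, (4) and (7) give
$$\bar d\le\kappa+C\|M\|(\delta+1/n)\,\bar d .$$

(a) Here $\|M\|\le U$ and $\kappa\le sU$. Letting $s\to0$ gives $\bar d=0$, and then $\bar\nu=0$ by (7). This holds from every initial state, so every recurrent state of the chain has $d=\nu=0$.

(b) Let $r=\lfloor n/(6C(\ell+1))\rfloor$ and $s=1/r^2$. Consider the function that equals $1$ at $i$, falls linearly to $0$ at distance $r$, and is zero beyond. It has $\mathcal E(f)=1/r$ and $\sum_kf_k^2\le2r$, so $\gamma(s)\le3/r$. The ring is transitive, so $\kappa\le3/r$ and $\|M\|\le3r$. Hence $\bar d\le3/r+\bar d/2$. The number in question is $n\bar d\le6n/r\le72C(\ell+1)$. ■

### 5.3 The level of disagreement

Let $H=1-\sum_ax_a^2$ be the *diversity* of play, that is, the probability that two independently drawn players disagree. For a connected network, let $\mathcal R=n^{-2}\sum_{i\ne j}1/c_{ij}$ be the mean resistance. Let $t_{rel}$ be the reciprocal of the smallest positive eigenvalue of $\Lambda$.

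**Theorem 4:** Assume the hypotheses of Theorem 1, with $W$ connected and transitive, $\delta=0$ and $T=\infty$. Then
$$|\mathcal R\bar d-2\bar H|\le C\sqrt{\frac{2t_{rel}}{n\mathcal R}}\;\mathcal R\bar d .$$
In particular, if $t_{rel}=o(n\mathcal R)$ then $\bar d=(1+o(1))\,2\bar H/\mathcal R$.

**Proof:** Let $Q$ be the pseudo-inverse of $\Lambda$. We have $1/c_{ij}=Q_{ii}+Q_{jj}-2Q_{ij}$ and $Q\mathbf 1=0$, so transitivity gives $Q_{ii}=\mathcal R/2$. Also $\Lambda Q+Q\Lambda=2(I-\mathbf 1\mathbf 1^\top/n)$, so $q_{\Lambda Q+Q\Lambda}=H$. By Lemma 2, (1) and (7),
$$|\mathcal R\bar d/2-\bar H|\le C\|Q\|\,\bar d/n .$$
Finally, Cauchy–Schwarz and transitivity give
$$\|Q\|^2\le\mathrm{tr}\,Q^2\le t_{rel}\,\mathrm{tr}\,Q=t_{rel}\,n\mathcal R/2.\qquad■$$

### 5.4 Discussion

To see why resistance matters, trace the strategies of two neighbours back through successive acts of copying. The two histories resemble random walks, and the neighbours agree if the walks meet before either encounters a deliberate revision. When $\delta=0$, Theorem 1 says that in the long run the average player revises deliberately at rate $O(1/n)$. The walks therefore have a time of order $n$ in which to meet. Clustering describes only their first few steps, whereas conductance measures whether they escape each other over the whole period.

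**Example 2 (planar networks):** Every sequence of planar graphs of bounded degree is recurrent. Indeed, root each graph at a uniformly chosen vertex. Every subsequence has a further subsequence that converges locally in distribution. Benjamini and Schramm (2001) prove that any such limit is almost surely recurrent.

For fixed $t$, the expected time that the walk spends at the root up to time $t$ converges in distribution to its counterpart in the limit graph. That counterpart diverges as $t\to\infty$. So for any killing rates $r_n\to0$, the value of $G_{ii}$ at the root diverges in probability. By the bound in (2), $\gamma_n(r_n)\to0$, and Corollary 2 applies. ♦

**Example 3 (tori):** Take identical players in an acyclic pregame, and $T=\infty$. On the square torus, whose clustering coefficient is zero, the standard estimates are $\mathcal R\sim(2/\pi)\log n$ and $t_{rel}=O(n)$. So
$$\bar d=(1+o(1))\,\pi\bar H/\log n .$$
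On the cubic torus $t_{rel}=O(n^{2/3})$, and $\mathcal R/2$ tends to $1.516\ldots$, the Green function of $\mathbb Z^3$ at the origin. So $\bar d=(0.659\ldots+o(1))\bar H$. ♦

**Example 4 (cliques with weak ties):** Place a clique of $m\ge100$ players at each site of a cubic torus of side $L$. Link each player to her counterpart in each of the six adjacent cliques. The network is transitive. The fraction of pairs of a player's neighbours who are themselves linked is at least
$$\frac{(m-1)(m-2)}{(m+5)(m+4)},$$
so the clustering coefficient tends to one as $m$ grows.

Let $\xi$ range over the eigenvalues of the combinatorial Laplacian of the torus. The eigenvalues of $\Lambda$ are $\xi/(m+5)$ and, with multiplicity $m-1$, $(m+\xi)/(m+5)$. As in Example 3, $L^{-3}\sum_{\xi\ne0}1/\xi\to1.516\ldots/6<0.26$. For large $L$, therefore,
$$\frac{\mathcal R}2=\frac{m+5}{mL^3}\Big[\sum_{\xi\ne0}\frac1\xi+\sum_\xi\frac{m-1}{m+\xi}\Big]\le1.05\times1.26<\frac43 .$$
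Moreover $t_{rel}=O(mL^2)=o(n)$ and $\mathcal R\ge1-1/n$. By Theorem 4, for identical players in an acyclic pregame and large $L$, the long run averages satisfy
$$\bar d\ge\tfrac34\bar H .$$

In the crowding pregame, $\bar H\ge1-3/K-o(1)$ by the proof of Theorem 2, so disagreement persists when $K\ge4$. Yet cutting the torus into $K$ nearly equal slabs, one for each strategy, gives a Nash $\varepsilon$-equilibrium with $d=O(1/L)$. A conforming equilibrium exists, and the players do not learn it. ♦

## 6 Conclusion

For asynchronous imitation and innovation with a payoff threshold, we have characterized the symmetric networks of similar players on which a conforming equilibrium is learnt in all acyclic large games. Approximate Nash play emerges on every such network. Conformity emerges in the long run exactly when typical resistances diverge, and quickly exactly when the networks are recurrent. A few weak ties per player can prevent it, however high the clustering.

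Three cases remain open: asymmetric networks, games with improvement cycles, and imitation that responds discontinuously to arbitrarily small payoff differences. In each of them the proof of Theorem 1 fails, and the answer may be different.

## 7 Appendix 1: a potential for acyclic games

We prove Lemma 4. The idea of smoothing the length of the longest admissible path is in the spirit of the construction of time functions for cone fields (Fathi and Siconolfi 2012).

*Step 1: reduction to finite dimension.* Choose $r>0$ so that $h$ changes by at most $\beta/20$ when the attribute and the measure each move by at most $r$. Choose a finite set $\Theta\subset\Omega$ whose open $r$-balls cover $\Omega$. Let $\psi_\theta(\omega)$ be proportional to $\max\{r-dist(\omega,\theta),0\}$, normalized so that $\sum_{\theta\in\Theta}\psi_\theta=1$. By compactness these functions are Lipschitz.

Let $X\subset\mathcal M$ be the simplex of probability vectors on $\Theta\times S$, with the $\ell^1$ norm $|\cdot|$, and let $J=|\Theta|K$. Define $z(\sigma)\in X$ by
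$$z(\sigma)_{\theta a}=\frac1n\sum_{i:\sigma_i=a}\psi_\theta(\alpha_i).$$
It is within Prohorov distance $r$ of $\mu_\sigma$.

A *move* is a vector $v=e_{\theta b}-e_{\theta a}$ with $a\ne b$. Its *gain* at $z\in X$ is $h(\theta,b,z)-h(\theta,a,z)$. An *improving path* is a sequence $z_0,\dots,z_m$ in $X$ with $z_k=z_{k-1}+t_kv_k$, where $t_k\ge0$ and the move $v_k$ has gain above $\beta/2$ on the whole segment $[z_{k-1},z_k]$. Its *length* is $\sum_kt_k$.

*Step 2: improving paths have bounded length.* Choose $\zeta>0$ so that gains change by less than $\beta/4$ when $z$ moves by at most $4J^2\zeta$. We claim that an improving path with $|z_m-z_0|\le\zeta$ has length at most $J\zeta$.

Suppose not. Regard the path as a flow on the vertex set $\Theta\times S$, whose $k$th arc corresponds to $v_k$ and carries $t_k$. This flow decomposes into cycles, together with simple paths of total value at most $\zeta/2$. Each simple path has fewer than $J$ arcs. Delete the simple paths, and round the values of the cycles down to nearby rationals. We obtain rationals $0\le t'_k\le t_k$ with
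$$\sum_kt'_kv_k=0,\qquad\sum_k(t_k-t'_k)\le J\zeta .$$
In particular some $t'_k$ is positive.

Choose a rational vector $z'_0$ each of whose coordinates exceeds that of $z_0$ by between $J\zeta$ and $2J\zeta$. Put $z'_k=z'_0+\sum_{l\le k}t'_lv_l$. Then $z'_k\ge z_k$ coordinatewise, and $|z'_k|=|z'_0|\le1+2J^2\zeta$. So $z'_k/|z'_0|$ lies in $X$ and is within $4J^2\zeta$ of $z_k$. These points form a closed rational path of positive length along which all gains exceed $\beta/4$.

Let $n$ be any sufficiently large multiple of the denominators involved. A population of $n$ players with attributes in $\Theta$ can follow this path one deviation at a time, with each deviator gaining more than $\beta/8$. The path can be repeated indefinitely, so some strategy vector recurs. This contradicts acyclicity and proves the claim.

Now partition $X$ into finitely many cells of diameter at most $\zeta$. Given any improving path, go to its last vertex in the cell of $z_0$, take one more step, and repeat. Each round uses a new cell and has length at most $J\zeta+1$. So the lengths of improving paths are bounded.

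*Step 3: smoothing.* Let $\Psi(z)$ be the supremum of the lengths of improving paths from $z$. It is bounded. Also $\Psi(z)\ge t+\Psi(z+tv)$ whenever the step from $z$ to $z+tv$ is improving.

The function $\Psi$ is lower semicontinuous, and hence measurable. To see this, take an improving path $(z_k)$ from $z$ and a small $\rho>0$. If $z'\in X$ is close enough to $z$, then $z'\ge(1-\rho)z$. The points $(1-\rho)z_k+z'-(1-\rho)z$ then lie in $X$, within $2\rho$ of $z_k$. They form an improving path from $z'$ with $1-\rho$ times the original length.

Fix $\rho\in(0,1/2]$ so that gains change by at most $\beta/10$ when $z$ moves by at most $2\rho$. Let $\pi$ be a smooth probability density with compact support in the relative interior of $X$. Define
$$F(z)=-\int_X\Psi\big((1-\rho)z+\rho y\big)\,\pi(y)\,dy .$$
After a change of variables this is the convolution of a bounded measurable function with a smooth kernel. So $F$ has bounded first and second derivatives on $X$.

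Suppose $v$ has gain above $3\beta/5$ on a segment $[z,z+tv]\subset X$. For each $y\in X$, the image of this segment under $z\mapsto(1-\rho)z+\rho y$ is an improving step of length $(1-\rho)t$. Hence
$$F(z+tv)-F(z)\ge t/2.\tag{9}$$

*Step 4: the potential.* Put $\Phi(\sigma)=2nF(z(\sigma))$. Property 1 holds because $F$ is bounded.

For property 2, pass from $z(a,\sigma_{-i})$ to $z(b,\sigma_{-i})$ by the moves $e_{\theta b}-e_{\theta a}$, with weights $\psi_\theta(\alpha_i)/n$. Each move of positive weight has gain at least $9\beta/10$ at $z(\sigma)$. All points visited lie in $X$, within $2/n$ of $z(\sigma)$. For large $n$, (9) therefore applies to every step. The weights sum to $1/n$, so $\Phi$ rises by at least $1$.

For property 3, let $a=\sigma_i$, $b=\sigma_j$ and $v(\omega)=\sum_\theta\psi_\theta(\omega)(e_{\theta b}-e_{\theta a})$. When $i$ copies $j$, the vector $z(\sigma)$ changes by $v(\alpha_i)/n$. When $j$ copies $i$, it changes by $-v(\alpha_j)/n$. By Taylor's theorem, the expression to be bounded equals
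$$2\nabla F(z(\sigma))\cdot[v(\alpha_i)-v(\alpha_j)]+O(1/n).$$
Since $v$ is Lipschitz, the property follows. ■

## 8 Appendix 2: imitation without a threshold

The recurrence criterion does not depend on imitators ignoring small payoff differences. Suppose instead that $i$ copies $j$ at rate $w_{ij}\varphi(u_j-u_i)$, where $\varphi$ is nonnegative, nondecreasing and Lipschitz, with $\varphi(0)=1$. Up to a choice of time unit this includes the logistic rule. Innovation is as before.

We restrict attention to *smooth potential pregames*. These have a single attribute, and strategy $a$ pays $\partial f/\partial x_a$, where $f$ is twice continuously differentiable near the simplex.

**Theorem A1:** Fix $\varphi$, $\varepsilon$ and $\lambda$. Under this dynamic, $\bar\nu+\bar d\to0$ for every smooth potential pregame, all horizons $T_n\to\infty$ and all initial states if and only if $(W_n)$ is recurrent.

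**Proof:** Write $\Delta_{ij}=u_j-u_i$, and redefine
$$p=\lambda\nu+\frac1n\sum_{i,j}w_{ij}|\varphi(\Delta_{ij})-1| .$$
Then $\mathcal L-\mathcal L_0$ is a signed sum of one-player differences with total absolute weight $np$. So Lemmas 2 and 3 and inequalities (4)–(6) remain valid.

By Taylor's theorem and the identity $\sum_{i,j}w_{ij}\Delta_{ij}=0$,
$$\mathcal Lf\ge\frac1n\sum_{i,j}w_{ij}[\varphi(\Delta_{ij})-1]\Delta_{ij}+\lambda\varepsilon\nu-O(1/n).$$
If $\ell>0$ is a Lipschitz constant for $\varphi$, then $[\varphi(\Delta)-1]\Delta\ge[\varphi(\Delta)-1]^2/\ell$. By Jensen's inequality and $\nu\ge\nu^2$, there is a constant $C_1$ with
$$p^2\le C_1\mathcal Lf+O(1/n).\tag{10}$$

Suppose $(W_n)$ is recurrent. By (10) and (1), $\bar p\to0$, and so $\bar\nu\to0$. Apply (4) with $s=(\bar p+1/T_n+1/n)^{1/2}$. This gives $\bar d\le\sqrt{2\gamma_n(s)}+2s\to0$.

Conversely, suppose $r_n\to0$ and $\gamma_n(r_n)\ge\eta>0$ along a subsequence. By monotonicity we may assume $r_n\ge n^{-1/4}$. Take the crowding pregame with $K=2$, for which $f$ equals $-\varepsilon V$ plus a constant on the simplex. Let the initial strategies be independent and uniform, and put $s=r_n$.

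Then $\langle\mathcal Lf\rangle\le2s\varepsilon/n$, so (10) gives $\langle p\rangle=O(n^{-1/2})$. By (5), $\langle d\rangle\ge\eta/2-o(1)$. Fix $m>0$ with $e^{-2m}\le\eta/4$ and let $T_n=m/r_n$. By (6), $2m\bar d\ge\eta/4-o(1)$ along the subsequence, on average over initial states and hence for some of them. ■
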